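\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\err}{\frac{\norm{\pi-\tilde\pi}}{\norm{\tilde\pi}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Byzantine Median Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of Bradley--Terry--Luce weights from pairwise
comparisons on an \ER\ graph when almost half of the voters are controlled by an
adversary. Datar, Rajkumar and Augustine showed that an algorithm with vanishing
error exists. Their proof filters voters through exponentially many tests per
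object and then appeals to the perturbation theory of Rank-Centrality.

We give a short proof that needs neither step. For each object we keep one
number, the median over the voters of its number of wins, and we fit weights to
these numbers with a regularized form of Zermelo's iteration. A single identity
bounds both the number of iterations and the error. The only results we quote
are Hoeffding's inequality and the matrix Chernoff bound. We recover their error
bound with a smaller constant and a smaller failure probability, and on sparse
graphs we reduce the running time from quadratic to nearly linear.
\end{abstract}

\section{Introduction}

Search engines, recommender systems and crowdsourcing platforms all turn
pairwise preferences into scores. The standard model for this task is that of
Bradley, Terry and Luce (BTL) \citep{bt,luce}: object $i$ has an unknown weight
$w_i>0$, and it beats object $j$ with probability $w_i/(w_i+w_j)$. On an open
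platform some voters will not follow any such model. \citet{dra} therefore allow
$F$ of the $K$ voters to be \emph{Byzantine}, meaning that they answer as a
fully informed adversary directs. Their main theorem says that the weights can
still be estimated whenever $F/K$ is bounded below $1/2$. The purpose of this
paper is to give a simpler proof of that theorem.

\subsection{Overview of our Results}

Let $\tilde\pi$ be the true weight vector normalized to sum to $1$, and let
$b=\max_{i,j}w_i/w_j$. Each edge of the comparison graph is shown to $k$ voters,
and the degrees of the graph range from $d_{\min}$ to $d_{\max}$.

\begin{thm}[Informal, from \citealp{dra}]\label{thm:informal}
Suppose that the graph is $G(n,p)$ with $np$ at least a large multiple of
$\log n$, that $F\le K(1-\epsilon)/2$, and that $k\ge 18d_{\max}/\epsilon^2$.
Some algorithm returns, with high probability, a vector $\pi$ with
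\[
\err\le 480\,b^{5/2}\max\left(\frac{d_{\max}}{k},
\sqrt{\frac{\log k}{d_{\min}}}\right).
\]
\end{thm}

The original proof repairs every row of a transition matrix in the $\ell_1$ norm,
which for an object of degree $d$ means controlling $2^d$ signed sums of votes.
But the BTL weights are determined by just one of these sums, the number of wins
of each object, and a single number can be protected by a median. Our proof
accordingly has two parts.
\begin{enumerate}
\item The median win counts are within $\delta\approx\sqrt{np\log k}$ of the
expected win counts (Lemma~\ref{lem:median}).
\item Win counts known to within $\delta$ give the weights to within
$80b^{5/2}\delta/\lambda$, where $\lambda$ is the spectral gap of the graph
Laplacian (Lemma~\ref{lem:fit}). This part is deterministic.
\end{enumerate}
Since $\lambda$ is of order $np$, Theorem~\ref{thm:informal} follows, and the
term $d_{\max}/k$ turns out to be unnecessary (Theorem~\ref{thm:main}).

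\citet{dra} use a second algorithm to obtain error
$O(\sqrt{\log\log n/\log n})$ in time $O(n^2)$ on sparse graphs. For us this is
essentially a change of one parameter (Theorem~\ref{thm:fast}). There we state a
mild lower bound on $\epsilon$ in terms of $n$, which the original statement
omits. Theorem~\ref{thm:imposs} shows that the statement is false without some
such bound.

\subsection{Related Works}

\citet{suh} study adversarial voters who reverse the BTL probabilities, and
\citet{agarwal} let an adversary corrupt a fraction of the comparison data.
\citet{lms} analyze spectral ranking against a semi-random adversary who acts on
the comparison graph. The closest work to ours is \citet{dra}, which builds on
the Rank-Centrality algorithm of \citet{nos}. We know of no proof of
Theorem~\ref{thm:informal} other than theirs. They already use medians of signed
sums of votes, at the scale $\sqrt{d\log k}$, to center their tests.
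Lemma~\ref{lem:median} is essentially the all-plus case of that step, and we
prove it afresh. Section~\ref{sec:compare} compares the two arguments.

Coordinate-wise medians of gradients are a standard tool in Byzantine learning
\citep{yin}. Our estimator is an instance of this idea, because the gradient of
a voter's log-likelihood in the log-weights is the vector of observed wins minus
the vector of expected wins. The second vector is the same for all voters, so
the medians need to be taken only once.

Our update rule is that of \citet{zermelo}, in the form with a Gamma prior given
by \citet[Eq.~(7) of the arXiv version]{cd}. See \citet{hunter} and \citet{hlx}
for the convergence of Zermelo-type iterations. Iterating downwards from a
supersolution is a classical device \citep{or}. \citet{sy} analyze the likelihood
equations through the ratios of fitted to true weights, as we do, and
$\ell_2$ bounds in terms of the Laplacian gap are familiar from \citet{hox} and
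\citet{shah}. Our contribution is to combine these ingredients, with the strength
of the prior matched to the error of the medians. This choice makes the fit well
defined for corrupted counts and gives the factor $b^{5/2}$ without knowledge
of $b$.

\section{Problem Setting}

We use the model of \citet{dra}. There are $n\ge2$ objects, and the pairs that
may be compared are the edges of $G=([n],E)$, drawn from $G(n,p)$. Before seeing
any answer, the learner assigns at most $k$ voters to each edge; $k$ may depend
on $G$. Good voters follow the BTL model, independently across voters and pairs.
The $F$ Byzantine voters answer arbitrarily, with knowledge of $G$, $w$, the
algorithm, the assignment and all good votes. As in the original analysis, the
set of Byzantine voters is fixed before the learner makes its random choices.
A voter who is asked twice repeats the same answer, so $k$ comparisons of a pair
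mean $k$ distinct voters, and $k\le K$.

We write $j\sim i$ for adjacency, $d_i$ for the degree of $i$, and $d=np$. The
spectral gap $\lambda$ is the largest number such that
\[
\sum_{\{i,j\}\in E}(y_i-y_j)^2\ge\lambda\norm{y}^2
\qquad\text{whenever }\sum_i y_i=0 .
\]
For a positive vector $x$, let
\[
s_i(x)=\sum_{j\sim i}\frac{x_i}{x_i+x_j}.
\]
Thus $s_i(w)$ is the expected number of wins that a good voter awards to $i$.
Norms are Euclidean, logarithms are natural, and running time counts arithmetic
operations.

\section{Results for the \ER\ Graph}

\subsection{Byzantine Median Ranking}

Algorithm~\ref{alg} looks for weights whose expected win counts are close to the
median win counts $m_i$. The equations $s_i(x)=m_i$ need not have a solution, so
it approximately solves $s_i(x)+\delta x_i=m_i+2\delta$ instead. It starts with
weights that are too large and lowers them one at a time.

\begin{algorithm}[ht]
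\caption{Byzantine Median Ranking (BMR)}\label{alg}
\begin{algorithmic}[1]
\Require Graph $G$, $K$ voters, budget $k$, parameter $\ell>0$.
\Ensure Estimated weights $\pi$.
\State Draw a uniformly random panel of $k$ voters, and show every edge to each of them.
\State $m_i\gets$ a median, over the panel, of the number of wins awarded to $i$, for each $i$.
\State $\delta\gets\sqrt{\ell\,d_{\max}/2}$, \quad $t_i\gets m_i+2\delta$,
       \quad $x_i\gets t_i/\delta$.
\State Let $f_i(x)$ denote $s_i(x)+\delta x_i$.
\While{some $i$ has $f_i(x)>t_i+\delta$}
  \State $x_i\gets x_i\,t_i/f_i(x)$ for one such $i$.
\EndWhile
\State \Return $\pi=x/\sum_i x_i$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

Complete proofs of the three lemmas below are in Appendix~\ref{app:main}. The
adversary appears only in the first.

\begin{lem}\label{lem:median}
Fix a connected graph $G$. If $\epsilon>0$, $F\le K(1-\epsilon)/2$ and
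$\ell\ge\log(12/\epsilon)$, then with probability at least
$1-2ne^{-k\epsilon^2/18}$,
\begin{equation}\label{eq:close}
|m_i-s_i(w)|\le\delta\qquad\text{for all }i.
\end{equation}
\end{lem}

\begin{lem}\label{lem:fit}
Suppose that $G$ is connected and that \eqref{eq:close} holds. Put
$M=d_{\max}/\delta+3$. Then BMR stops after at most $nM\log(Mb)$ updates, and
\[
\err\le 80\,b^{5/2}\,\frac{\delta}{\lambda}.
\]
\end{lem}

\begin{proof}[Proof Sketch]
The vector $s(x)-s(w)$ is exactly a weighted graph Laplacian applied to the
ratios $u_i=x_i/w_i$. Evaluating this identity where $u$ is smallest bounds $x$
from below, which forces the loop to stop. Evaluating it where $u$ is largest
bounds the edge weights of the Laplacian from below. Taking its inner product
with $u$ then shows that $u$ is nearly constant.
\end{proof}

The third lemma is a standard fact about random graphs. Call $G$ \emph{typical}
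if $\lambda\ge d/3$ and $d/6\le d_i\le 2d$ for all $i$. A typical graph is
connected.

\begin{lem}\label{lem:graph}
If $C>0$ and $p\ge10C^2\log n/n$, then $G(n,p)$ is typical with probability at
least $1-2n^{1-1.5C^2}$.
\end{lem}

On a typical graph $\delta\le\sqrt{\ell d}$, so the conclusion of
Lemma~\ref{lem:fit} gives
\begin{equation}\label{eq:master}
\err\le240\,b^{5/2}\sqrt{\ell/d}.
\end{equation}

\begin{thm}\label{thm:main}
Let $C,\epsilon>0$, $p\ge10C^2\log n/n$, $F\le K(1-\epsilon)/2$ and
$k\ge18d_{\max}/\epsilon^2$. With probability at least $1-4n^{1-1.5C^2}$, BMR
with $\ell=\log k$ returns a vector $\pi$ satisfying
\[
\err\le340\,b^{5/2}\sqrt{\frac{\log k}{d_{\min}}}.
\]
\end{thm}

\begin{proof}
Condition on a typical $G$. Then $k\ge12/\epsilon$ and
$k\epsilon^2/18\ge d_{\max}\ge d/6\ge1.5C^2\log n$. By Lemma~\ref{lem:median},
\eqref{eq:close} fails with probability at most $2n^{1-1.5C^2}$. When it holds,
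\eqref{eq:master} gives the bound, because $d\ge d_{\min}/2$ and
$240\sqrt2<340$. Lemma~\ref{lem:graph} accounts for the remaining failure
probability.
\end{proof}

\noindent\textbf{Remark.} In Theorem~\ref{thm:main} the algorithm knows none of
$b$, $\epsilon$, $F$ and $p$. It is also efficient at every density. An update
changes only $f_i$ and the $f_j$ with $j\sim i$, so these values and the list of
indices violating the stopping condition can be maintained in time $O(d_{\max})$
per update. Since $\ell\ge\log 12>2$, we have $M\le\sqrt{d_{\max}}+3$. On the
event in the proof, the total time is therefore
$O(knd+nd^{3/2}\log(2bd))$, where the first term is the cost of reading the votes.

\medskip
\noindent\textbf{Remark.} The proof of Lemma~\ref{lem:median} treats each object
separately. Theorem~\ref{thm:main} therefore also holds if a fresh panel is drawn
for each object and shown only the edges at that object, as in the first
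algorithm of \citet{dra}.

\subsection{Fast Byzantine Median Ranking}

On sparse graphs we take $\ell$ of order $\log\log n$ and cap the size of the
panel. Put
\[
\epsilon_0=12(\log n)^{-40C^2}.
\]

\begin{thm}\label{thm:fast}
Fix $C\ge1$. Let $p=10C^2\log n/n$, $\epsilon\ge\epsilon_0$,
$F\le K(1-\epsilon)/2$ and $k\ge18(2+C/8)\log n/\epsilon^2$. There is an
algorithm, not depending on $b$ or $\epsilon$, that runs in time
$n(\log n)^{O(1)}$ and with probability at least $1-4n^{-C/8}$ returns a vector
$\pi$ satisfying
\[
\err\le480\,b^{5/2}\sqrt{\frac{\log\log n}{\log n}}.
\]
\end{thm}

This is \eqref{eq:master} with $\ell=\log(12/\epsilon_0)$; the details are in
Appendix~\ref{app:fast}. Every fixed $\epsilon>0$ satisfies
$\epsilon\ge\epsilon_0$ for large $n$. Moreover $p\le1$ forces $n\ge36$, so every
$\epsilon\ge10^{-20}$ satisfies it for all admissible $n$.

\subsection{An Impossibility Result for Vanishing Margins}

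The error bound in Theorem~\ref{thm:fast} does not grow as $\epsilon$ shrinks.
No algorithm can achieve such a bound for all $\epsilon>0$ and all $n$
simultaneously.

\begin{thm}\label{thm:imposs}
Let $n$ be even, $\epsilon=2^{-\binom n2-1}$ and $K\ge4/\epsilon^2$. For every
algorithm and every $k$, there are weights with $b=2$ and an adversary with
$F\le K(1-\epsilon)/2$ for which the relative error exceeds $0.3$ with
probability at least $1/3$.
\end{thm}

\begin{proof}[Proof Sketch]
The distributions of a good voter's answers under two different weight vectors
overlap slightly. If $\epsilon$ is small compared with the overlap, the adversary
can make the two populations identically distributed.
\end{proof}

Appendix~\ref{app:imposs} has the proof. It combines the two instances that
\citet{dra} use for $F\ge K/2$ with the usual mixing argument for contamination
models \citep[see][]{cgr}. None of our upper bounds relies on it.

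\subsection{Comparison with \texorpdfstring{\citet{dra}}{Datar et al.}}
\label{sec:compare}

Under the hypotheses of Theorem~\ref{thm:main}, their Theorem~7 asserts the
existence of an algorithm with error at most
$480b^{5/2}\max(d_{\max}/k,\sqrt{\log k/d_{\min}})$ and failure probability at
most $6n^{-C/8}+16n^{1-1.5C^2}$. Theorem~\ref{thm:main} implies this for all
values of the parameters.

Their Theorem~8 asserts the existence of an $O(n^2)$-time algorithm with error at
most $480b^{5/2}\max(\log n/k,\sqrt{\log\log n/\log n})$ and failure probability
at most $(6+240C^2)n^{-C/8}$. Its conditions on $p$, $F$ and $k$ are those of
Theorem~\ref{thm:fast}, and its proof also takes $C\ge1$. It asks only that
$\epsilon>0$, but its proof replaces $\log k$ by $\log\log n$, which presumes
that $1/\epsilon$ is at most polylogarithmic in $n$. By Theorem~\ref{thm:imposs}
it cannot hold uniformly in $\epsilon$. Read for fixed $\epsilon$ and large $n$,
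it follows from Theorem~\ref{thm:fast}.

Their argument controls the medians of all signed sums, bounds the number of good
voters discarded, and bounds the influence of the Byzantine voters who remain.
It converts these estimates into an operator norm bound and then applies the
Markov chain lemmas and the spectral gap estimate of \citet{nos}. Quadratic time
requires a further division of each neighborhood into buckets. Of these steps we
retain one median per object and the spectral gap. Both of their theorems are
existence statements, and we prove them with a different algorithm; we make no
claim about the output of their filtering procedures.

\section{Conclusion and Further Work}

Ranking with a Byzantine minority reduces to estimating $n$ numbers by medians,
followed by a deterministic fit that tolerates arbitrary bounded errors in those
numbers. Our bound, like the original one, does not improve as $k$ grows. It
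would be interesting to determine the best possible error jointly in $k$, $F/K$
and $b$, and to find the smallest margin $\epsilon$ for which the error bound of
Theorem~\ref{thm:fast} is attainable.

\appendix
\section{Appendix}

\subsection{A primer on the two tail bounds}

\emph{Hoeffding's inequality} \citep[Theorem~1 and Section~6]{hoeffding}.
Let $Z$ be a sum of $N$ independent $[0,1]$-valued random variables, or of $N$
draws without replacement from a list of numbers in $[0,1]$. For $a>0$, each of
$\PP(Z\ge\EE Z+a)$ and $\PP(Z\le\EE Z-a)$ is at most $e^{-2a^2/N}$.

\medskip\noindent
\emph{The matrix Chernoff bound} \citep[Theorem~1.1]{tropp}.
Let $Y$ be a finite sum of independent positive semidefinite $N\times N$ random
matrices, each of operator norm at most $R$, and let $\mu=\lambda_{\min}(\EE Y)$.
For $0<\theta<1$,
\[
\PP\bigl(\lambda_{\min}(Y)\le\theta\mu\bigr)
\le N\exp\bigl(-(1-\theta+\theta\log\theta)\,\mu/R\bigr).
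\]

\subsection{BMR Algorithm Analysis}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
Fix $i$. The expected number of Byzantine voters on the panel is at most
$k(1/2-\epsilon/2)$. By Hoeffding's inequality with $a=k\epsilon/6$, there are
fewer than $k(1/2-\epsilon/3)$ of them, except with probability at most
$e^{-k\epsilon^2/18}$.

Now condition on the panel. The number of wins that a good voter awards to $i$
is a sum of $d_i$ independent indicators and has mean $s_i(w)$. It therefore
misses the interval $[s_i(w)-\delta,\,s_i(w)+\delta]$ with probability at most
$2e^{-2\delta^2/d_{\max}}=2e^{-\ell}\le\epsilon/6$. Good voters are independent,
so by Hoeffding's inequality again, fewer than $k\epsilon/3$ of them miss, except
with probability at most $e^{-k\epsilon^2/18}$.

Outside these two exceptional events, more than half of the $k$ counts lie in the
interval, whatever the Byzantine voters report. Hence so does $m_i$. Take a union
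bound over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Scale $w$ so that $1\le w_i\le b$ for all $i$.

Throughout the run, $x$ is positive and $f_i(x)\ge t_i$ for all $i$. This holds
at the start because $\delta x_i=t_i>0$. An update multiplies $x_i$ by
$\theta=t_i/f_i(x)<1$. It multiplies each term of $f_i$ by at least $\theta$, so
$f_i$ stays at least $t_i$, and it does not decrease any other $f_j$.

For the current $x$, define
\[
u_i=\frac{x_i}{w_i},\qquad
c_{ij}=c_{ji}=\frac{w_iw_j}{(x_i+x_j)(w_i+w_j)},\qquad
r_i=\frac{f_i(x)-s_i(w)}{\delta}.
\]
By \eqref{eq:close}, $t_i-s_i(w)\in[\delta,3\delta]$. So $r_i\ge1$ at all times,
and $r_i\le4$ if the loop has stopped. Since
$\frac{x_i}{x_i+x_j}-\frac{w_i}{w_i+w_j}=c_{ij}(u_i-u_j)$, we have the identity
\begin{equation}\label{eq:key}
\sum_{j\sim i}c_{ij}(u_i-u_j)=\delta\,(r_i-x_i)\qquad\text{for all }i.
\end{equation}

\emph{The smallest ratio.} If $i$ minimizes $u_i$, the left side of
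\eqref{eq:key} is at most $0$, so $x_i\ge r_i\ge1$. Hence at all times
\begin{equation}\label{eq:lower}
x_j\ge u_j\ge u_i\ge1/b\qquad\text{for all }j.
\end{equation}
As $m_j\le d_{\max}$, we have $t_j+\delta\le M\delta$. So $x_j$ starts below $M$,
and each update of $x_j$ multiplies it by less than
$t_j/(t_j+\delta)\le1-1/M\le e^{-1/M}$. Each coordinate is therefore updated at
most $M\log(Mb)$ times. From now on $x$ is the final vector.

\emph{The largest ratio.} If $i$ maximizes $u_i$, the left side of \eqref{eq:key}
is at least $0$, so $u_i\le x_i\le r_i\le4$. Hence $x_j\le4w_j\le4b$ for all $j$,
and on every edge
\[
c_{ij}\ge\frac{w_iw_j}{4(w_i+w_j)^2}\ge\frac1{16b}.
\]

\emph{The spread of the ratios.} The left sides of \eqref{eq:key} sum to zero, so
$X:=\sum_ix_i=\sum_ir_i\ge n$. Using $1\le r_i\le4$ and $x_i\le4b$, we get
\[
\norm{r-x}^2=\sum_i\bigl(r_i^2+x_i^2-2r_ix_i\bigr)\le4X+4bX-2X\le6bX .
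\]
Let $\bar u$ be the average of the $u_i$, and put $y_i=u_i-\bar u$. Multiplying
\eqref{eq:key} by $y_i$ and summing over $i$ gives
\[
\frac{\lambda}{16b}\norm y^2\le\sum_{\{i,j\}\in E}c_{ij}(y_i-y_j)^2
=\delta\,\langle y,r-x\rangle\le\delta\norm y\sqrt{6bX}.
\]
Thus $\norm y\le16b\sqrt{6bX}\,\delta/\lambda$.

\emph{Normalization.} Put $z=x-\bar uw$. Then $z_i=w_iy_i$, so
$\norm z\le b\norm y$. Since $w$ is a multiple of $\tilde\pi$, we have
$X(\pi-\tilde\pi)=z-(\sum_iz_i)\tilde\pi$. Using $\norm{\tilde\pi}\ge1/\sqrt n$
and $|\sum_iz_i|\le\sqrt n\,\norm z$, we conclude that
\[
\err\le\frac{2\sqrt n\,\norm z}{X}
\le32\sqrt6\;b^{5/2}\,\frac\delta\lambda\,\sqrt{\frac nX}
\le80\,b^{5/2}\,\frac\delta\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The Laplacian of $G$ is $L=\sum_{i<j}\xi_{ij}(e_i-e_j)(e_i-e_j)^T$, where the
$\xi_{ij}$ are the independent edge indicators. On the subspace of vectors with
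sum zero, the summands have norm at most $2$, $\EE L=dI$, and
$\lambda_{\min}(L)=\lambda$. Since $\frac23-\frac13\log3>0.3$, the matrix
Chernoff bound with $\theta=1/3$ gives $\PP(\lambda\le d/3)\le ne^{-0.15d}$.
If $\lambda\ge d/3$, then $d_i=e_i^TLe_i\ge\lambda(1-1/n)\ge d/6$ for every $i$.
Finally, $\EE\,2^{d_i}=(1+p)^{n-1}\le e^d$, so Markov's inequality gives
$\PP(d_i>2d)\le(e/4)^d\le e^{-0.15d}$. The total failure probability is at most
$2ne^{-0.15d}\le2n^{1-1.5C^2}$.
\end{proof}

\subsection{Fast BMR Algorithm Analysis}\label{app:fast}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Replace $k$ by $\min(k,\lceil18(2+C/8)\log n/\epsilon_0^2\rceil)$. This is
polylogarithmic in $n$, and it still satisfies the hypothesis because
$\epsilon\ge\epsilon_0$. Run BMR with
$\ell=\log(12/\epsilon_0)=40C^2\log\log n$. By Lemmas~\ref{lem:median}
and~\ref{lem:graph}, $G$ is typical and \eqref{eq:close} holds, except with
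probability at most
\[
2n^{1-1.5C^2}+2n^{-1-C/8}\le4n^{-C/8}.
\]
Since $d=10C^2\log n$, inequality \eqref{eq:master} is then the claimed bound.

To make the time bound hold on every input, return the uniform vector if
$d_{\max}\notin[d/6,2d]$, and leave the loop as soon as some $x_i$ falls below
$1/n$. Each update shrinks a coordinate by a factor of at least $e^{1/M}$, whether
or not \eqref{eq:close} holds. So there are at most $nM\log(Mn)+1$ updates, and
the time is $O(knd+nd^{3/2}\log n)=n(\log n)^{O(1)}$. If $b\le n$, then by
\eqref{eq:lower} neither exit is taken on the event above. If $b>n$, the claimed
bound exceeds $\sqrt{2n}$ and so holds for every probability vector $\pi$.
\end{proof}

\subsection{Impossibility result proof}\label{app:imposs}

\begin{proof}[Proof of Theorem~\ref{thm:imposs}]
Let $w$ equal $1$ on the first half of the objects and $2$ on the second, and let
$w'$ be $w$ with the halves exchanged. Their normalizations satisfy
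$\norm{\tilde\pi'}=\norm{\tilde\pi}$ and
$\norm{\tilde\pi-\tilde\pi'}=\sqrt{2/5}\,\norm{\tilde\pi}$. As $\sqrt{2/5}>0.6$,
no output has relative error at most $0.3$ for both.

Let $P$ and $P'$ be the distributions of a good voter's answers to all
$\binom n2$ pairs under $w$ and $w'$. Every single answer has probability in
$[1/3,2/3]$, so $P'\ge2\epsilon P$ and $P\ge2\epsilon P'$ pointwise. When the
truth is $w$, make each voter Byzantine independently with probability
$1/2-\epsilon$, and let each Byzantine voter independently draw its answers from
the distribution $(P'-2\epsilon P)/(1-2\epsilon)$. The voters' answer lists are
then independent with distribution $(P+P')/2$. The symmetric strategy gives the
same distribution when the truth is $w'$. So in one of the two cases the error
exceeds $0.3$ with probability at least $1/2$.

By Hoeffding's inequality, more than $K(1-\epsilon)/2$ voters are Byzantine with
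probability at most $e^{-K\epsilon^2/2}\le e^{-2}<1/6$. By averaging, some fixed
Byzantine set of size at most $K(1-\epsilon)/2$ makes the error exceed $0.3$ with
probability at least $1/3$.
\end{proof}

\end{document}
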